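# The Exact Convergence Rate of Adaptive Data Augmentation with a Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

ADAMAB (Tang et al., 2026) trains a model by gradient descent while a bandit rule chooses the class from which new data are generated. Its guarantee for the squared population gradient after $T$ rounds is $\mathcal O(\sqrt{\log T/T})$ plus a residual that is not shown to vanish. We remove the residual and determine the worst-case rate up to an absolute constant. With $d$ parameters, gradient entries bounded by $G$, and $\Delta n$ new samples per round, the rate on smooth sample losses is
$$\Theta\!\left(\frac{d^2G^2\log T}{\Delta n\,T}\right)\qquad (T\to\infty).$$
The upper bound holds for the unmodified algorithm. The lower bound holds almost surely, for every class-selection rule, on a single instance with a convex population loss. Under the original assumptions alone, the residual can be a constant, but rounding the weights and warming up the learning rate recover the same upper bound. We also find the exploration threshold for convergence, up to an absolute constant.

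## 1. Introduction

Generative models can supply labeled data on demand, so a learner can enlarge its training set while it trains. ADAMAB, proposed by Tang et al. [17], alternates two operations. An upper confidence bound (UCB) rule selects a class to augment, and a gradient step is then taken on all the data collected so far. The main theorem of [17] reads
$$\inf_{t\le T}\mathbb E\|\nabla L(w_t)\|^2\le \mathcal O\!\left(\frac1T\right)+\mathcal O\!\left(\sqrt{\frac{\log T}{T}}\right)+\sup_t\inf_C\delta_t^2(C), \tag{1}$$
where $L$ is the population loss and $\delta_t(C)$ is the gradient error that would remain after augmenting class $C$.

This bound does not establish convergence. Its last term contains the sampling error of all previous data, evaluated at a parameter fitted to those same data. Since it is a supremum over time, it cannot decrease with $T$.

In this paper we control that error and show that the resulting rate is sharp. Our contributions are as follows.

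1) **A faster rate with no residual.** If the sample gradients are Lipschitz, with any finite constant, ADAMAB converges at rate $\mathcal O(\log T/T)$ with the learning rates allowed in [17] (Theorem 1). Under only the two assumptions of [17], a rounded version achieves the same rate (Theorem 2).

2) **A matching lower bound.** The leading term is tight in $T$, $d$, $G$ and $\Delta n$ simultaneously, including the logarithm (Theorem 3).

3) **Necessity of the conditions.** Without regularity of the sample losses, the unmodified algorithm admits no vanishing bound (Theorem 4). For $K\ge3$ classes, the least exploration parameter that guarantees convergence has order $\Delta n\,dG^2/\sqrt K$ (Theorem 5).

## 2. Related Works

### 2.1 Optimization with Augmented Data

The closest work is [17], and we know of no later improvement of (1). Tahmasebi and Weber [16] analyze gradient descent on a fixed random sample of transformations from a finite group. They handle the dependence between iterates and data by a uniform bound under a kernel assumption. Growing training sets have been studied for strongly convex losses [4]. Stochastic gradient descent on fresh samples has squared-gradient rate $T^{-1/2}$ [7], which is optimal in the high-dimensional bounded-variance oracle model [2].

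### 2.2 Uniform Convergence of Gradients

Mei, Bai and Montanari [14] bound the gradient error by order $\sqrt{d\log n/n}$ uniformly over a ball; see also [6, 11]. Lemma 3 below is a covering argument of their type. Even granted balanced classes, inserting such a bound into the descent inequality of [17] gives only $\log^2T/T$. We remove the extra logarithm by summation by parts, Hardy's inequality, and a quadratic offset in the spirit of [12]. Our lower bound shows that the uniform rate, with its factor $d\log n$, is attained along the training trajectory in every sufficiently late round.

### 2.3 Overfitting and Adaptive Data Analysis

Lower bounds on the excess risk of full-batch gradient descent are known for nonsmooth convex losses on a fixed sample [1, 13, 15]. Theorem 4 borrows from these works the idea of encoding the sample in the iterate. Jin et al. [9] study spurious local minima created by sampling. Our construction for Theorem 3 combines such minima with the aggregation of many small biases, familiar from the boosting attack [3]. The use of rounding to limit overfitting comes from [3, 5].

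## 3. Methodology

### 3.1 Problem Definition and Challenges

We use the model analyzed in [17]. There are $K$ classes with distributions $p(\cdot\mid C)$. The loss $l(x;w)\ge0$ is differentiable in $w\in\mathbb R^d$, and
$$L_C(w)=\mathbb E_{x\sim p(\cdot\mid C)}\,l(x;w),\qquad L=\frac1K\sum_{C=1}^K L_C .$$
The initial point $w_1$ is fixed. The initial dataset $\mathbb D_0$ contains a fixed number $n_{C,0}\ge1$ of samples of class $C$. Every sample, initial or generated, is an independent draw from its class.

Write $b=\Delta n$ and $n_t=|\mathbb D_t|=n_0+bt$. Let $n_{C,t}$ be the number of samples of class $C$ in $\mathbb D_t$, and let $\nabla L(\mathbb D;w)$ be the average gradient over a dataset $\mathbb D$.

In round $t$, ADAMAB computes the average gradient $a_C$ at $w_t$ of the class-$C$ samples in $\mathbb D_{t-1}$, and sets $\bar a=K^{-1}\sum_Ca_C$. Breaking ties by any fixed rule, it selects a class maximizing
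$$-\hat\delta_t^2(C)+\frac{\alpha}{\sqrt{n_t\,n_{C,t-1}}},\qquad \hat\delta_t(C)=\Big\|\frac b{n_t}a_C+\frac{n_{t-1}}{n_t}\nabla L(\mathbb D_{t-1};w_t)-\bar a\Big\|. \tag{2}$$
It adds $b$ samples of that class to form $\mathbb D_t$, and updates
$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\nabla L(\mathbb D_t;w_t). \tag{3}$$
The quantity $\delta_t(C)$ in (1) is $\hat\delta_t(C)$ with $a_C,\bar a$ replaced by $\nabla L_C(w_t),\nabla L(w_t)$. The assumptions of [17] are the following.

**Assumption 1** ($\beta$-smoothness). $\nabla L$ is $\beta$-Lipschitz.

**Assumption 2** ($\ell_\infty$-bounded gradients). $\|\nabla l(x;w)\|_\infty\le G$ for all $x,w$.

Throughout, $\lesssim$ hides an absolute constant, and
$$B=\sqrt d\,G,\qquad \Gamma=\max\Big\{2b,\ \max_Cn_{C,0}-\min_Cn_{C,0}\Big\},\qquad N_t=n_t+K\Gamma .$$

The analysis faces two challenges.

1. **Data reuse.** The iterate $w_t$ depends on $\mathbb D_{t-1}$. A concentration inequality for a fixed parameter, as used in [17], therefore does not apply at $w_t$.
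2. **Class imbalance.** The update weights classes by their counts. The bounded count ratios established in [17] still allow a constant bias.

### 3.2 The Residual Term

If the residual is retained, (1) can be sharpened without using the bandit rule at all.

**Proposition 1.** *Under Assumptions 1 and 2, for any class-selection rule and constant $\eta\le1/\beta$, every run of (3) satisfies*
$$\min_{t\le T}\|\nabla L(w_t)\|^2\le\frac{2L(w_1)}{\eta T}+\frac{(15+8\log T)\,dG^2}{T}+\max_{t\le T}\min_C\delta_t^2(C).$$

Thus both challenges are contained in the residual. The next two theorems remove it.

### 3.3 Convergence of ADAMAB

**Assumption 3** (Lipschitz sample gradients). For some $\Lambda<\infty$, every $\nabla l(x;\cdot)$ is $\Lambda$-Lipschitz. We write $\kappa=\max\{1,\Lambda/\beta\}$.

**Theorem 1** (Convergence without a residual). *Suppose Assumptions 1–3 hold. Run ADAMAB with constant $\eta\le1/\beta$ and*
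$$\alpha\ge 32\,b\,dG^2/\sqrt K. \tag{4}$$
*Then, for every $T\ge1$,*
$$\min_{t\le T}\mathbb E\|\nabla L(w_t)\|^2\lesssim \frac{d^2G^2\log N_T}{bT}+\frac1T\left(\frac{L(w_1)}{\eta}+\frac{dG^2\big(d\log^2(2\kappa d)+K\Gamma\big)}{b}\right).$$

The constant $\Lambda$ affects neither the learning rate nor the leading term. Condition (4) does not depend on the horizon. The value $\alpha=4dG^2\sqrt{2\log(2T^4d)}$ used in the proof in [17], where $b=1$, satisfies it whenever $K\log(2T^4d)\ge32$.

The proof, in Appendix A.3, uses two main facts. First, (4) keeps the differences between class counts bounded. Second, the sampling error is the gradient of a slowly changing function, so its contributions along the trajectory nearly telescope.

### 3.4 Convergence of Rounded ADAMAB

A small change makes Assumption 3 unnecessary. Fix $\eta\le1/\beta$. In round $t$, *rounded ADAMAB* evaluates all sample gradients in (2) and (3) at the point $\tilde w_t$ of the grid $w_1+(\eta G/n_t)\mathbb Z^d$ nearest to $w_t$. The step is still applied to $w_t$.

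**Theorem 2** (Convergence under the original assumptions). *Under Assumptions 1 and 2 and condition (4), rounded ADAMAB with $\eta_t=\eta t/T$ satisfies*
$$\min_{t\le T}\mathbb E\|\nabla L(w_t)\|^2\lesssim\frac{d^2G^2\log N_T}{bT}+\frac1T\left(\frac{L(w_1)}\eta+\frac{dG^2K\Gamma}{b}\right).$$
*With $\eta_t=\eta$, the same bound holds with an additional factor $1+\log T$.*

## 4. Theoretical Ablation Studies

We now examine which parts of Theorem 1 can be improved. The constructions are in Appendix B.

**Can the rate be improved by selecting classes differently?** It cannot.

**Theorem 3** (Matching lower bound). *There is an absolute constant $c>0$ with the following property. For all $d,K,b,G,\beta$, all initial counts and every constant $\eta\in(0,1/\beta]$, there is an instance satisfying Assumptions 1–3, with $\Lambda=\beta$ and $L$ convex, on which (3) with any class-selection rule satisfies*
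$$\liminf_{t\to\infty}\frac{n_t}{\log n_t}\|\nabla L(w_t)\|^2\ge c\,d^2G^2\quad\text{almost surely}.$$
*On this instance, also*
$$\liminf_{T\to\infty}\frac{bT}{\log T}\min_{t\le T}\mathbb E\|\nabla L(w_t)\|^2\ge c\,d^2G^2.$$

Consequently, for ADAMAB under (4),
$$\sup\ \limsup_{T\to\infty}\ \frac{\Delta n\,T}{\log T}\,\min_{t\le T}\mathbb E\|\nabla L(w_t)\|^2=\Theta(d^2G^2),$$
where the supremum is over instances satisfying Assumptions 1–3 and the implied constants are absolute.

**Can both Assumption 3 and rounding be dropped?** No vanishing bound then holds uniformly over instances.

**Theorem 4** (The residual can be constant). *For every $T$ and all parameters as in Theorem 3, there is an instance satisfying Assumptions 1 and 2, with $L(w_1)\le dG^2/\beta$, such that the following holds. For (3) with any class-selection rule, with probability at least $1/2$,*
$$\|\nabla L(w_t)\|^2=dG^2/16\quad\text{for all }t\le T.$$

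**How much exploration is necessary?** Condition (4) is sharp up to its constant, even without sampling noise.

**Theorem 5** (Exploration threshold). *Let $K\ge3$, $\eta=1/\beta$ and $0\le\alpha\le10^{-4}\,b\,dG^2/\sqrt K$. There are initial counts and an instance satisfying Assumptions 1–3, with $\Lambda=7\beta$ and each class a point mass, on which ADAMAB has $\|\nabla L(w_t)\|\ge\sqrt d\,G/32$ for all $t$.*

## 5. Conclusions

On smooth sample losses, ADAMAB with sufficient exploration has worst-case rate $\Theta(d^2G^2\log T/(\Delta n\,T))$. Rounding and warm-up extend the upper bound to the original assumptions.

The lower bound is asymptotic at fixed $d$ and concerns the update (3), rather than all learning algorithms. The upper bounds become informative only when the sample size exceeds $d$, so they do not explain the few-shot experiments of [17]. As in [17], the generator is assumed to sample the true class distributions.

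## Appendix A. Convergence Analysis

### A.1 Biased Gradient Descent

Let $\delta_t=\|g_t-\nabla L(w_t)\|$. For $\eta_t\le1/\beta$, smoothness gives
$$L(w_{t+1})-L(w_t)\le-\eta_t\langle\nabla L(w_t),g_t\rangle+\frac{\eta_t}2\|g_t\|^2=\frac{\eta_t}2\big(\delta_t^2-\|\nabla L(w_t)\|^2\big). \tag{5}$$
Summing and using $L\ge0$ recovers the inequality behind Theorem 1 of [17]:
$$\sum_{t\le T}\eta_t\|\nabla L(w_t)\|^2\le2L(w_1)+\sum_{t\le T}\eta_t\delta_t^2. \tag{6}$$

**Proof of Proposition 1.** Let $F=\max_{t\le T}\min_C\delta_t(C)\le2B$. The new samples have weight $b/n_t\le1/t$ in $g_t$, and their average gradient is within $2B$ of every $\nabla L_C(w_t)$. Hence $\delta_t\le F+2B/t$ and
$$\sum_{t\le T}\delta_t^2\le TF^2+8B^2(1+\log T)+7B^2.$$
Now apply (6). ∎

### A.2 Class Balance and Sampling Error

**Lemma 1** (Class balance). *Under Assumption 2 and (4), both ADAMAB and rounded ADAMAB satisfy $\max_Cn_{C,t}-\min_Cn_{C,t}\le\Gamma$ for all $t$.*

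*Proof.* The claim holds at $t=0$. Assume it holds at $t-1$. Put $m=\min_Cn_{C,t-1}$ and $D=n_{t-1}-Km\le(K-1)\Gamma$. Then
$$\hat\delta_t^2(C)=\frac{\|S+b(a_C-\bar a)\|^2}{n_t^2},\qquad S=\sum_j n_{j,t-1}(a_j-\bar a)=\sum_j(n_{j,t-1}-m)(a_j-\bar a). \tag{7}$$
Since $\|a_j\|\le B$, we have $\|S\|\le2BD$. Let $C$ be the selected class and $C'$ a class with count $m$. By (2),
$$\frac\alpha{\sqrt{n_t}}\Big(m^{-1/2}-n_{C,t-1}^{-1/2}\Big)\le\hat\delta_t^2(C')-\hat\delta_t^2(C)\le\frac{8bB^2(D+b)}{n_t^2}.$$
Let $h=(D+b)/(2K)$, so that $m+h\le n_t/K$. If $n_{C,t-1}>m+h$, the left side exceeds
$$\frac{\alpha h}{2\sqrt{n_t}\,(m+h)^{3/2}}\ge\frac{\alpha\sqrt K(D+b)}{4n_t^2},$$
which contradicts (4). Thus $n_{C,t-1}\le m+h\le m+\Gamma/2$. The new count is at most $m+\Gamma/2+b\le m+\Gamma$. ∎

As in the usual reward-stack construction for bandits [10], draw in advance independent samples $x_{C,1},x_{C,2},\dots$ for each class, and reveal them in order. Interleave them as $z_{(j-1)K+C}=x_{C,j}$. Define
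$$e_i(w)=l(z_i;w)-l(z_i;w_1)-\mathbb E\big[l(z_i;w)-l(z_i;w_1)\big],\qquad H_t=\frac1{N_t}\sum_{i\le N_t}e_i .$$
The functions $e_i$ are independent, centered and $2B$-Lipschitz, and they vanish at $w_1$. Assumption 2 allows differentiation under the expectation.

**Lemma 2** (Removing the adaptive counts). *In the setting of Lemma 1, $w_{t+1}$ is a function of $z_1,\dots,z_{N_t}$. Moreover, for all $w$,*
$$\nabla L(\mathbb D_t;w)=\nabla L(w)+\nabla H_t(w)+\rho_t(w),\qquad\|\rho_t(w)\|\le\frac{3BK\Gamma}{N_t}.$$
*In particular, $\sum_{t\ge1}\sup_w\|\rho_t(w)\|^2\le9B^2K\Gamma/b$.*

*Proof.* Lemma 1 gives $Kn_{C,t}\le n_t+K\Gamma=N_t$. Thus $\mathbb D_t$ consists of all but $K\Gamma$ of $z_1,\dots,z_{N_t}$, and the first claim follows by induction.

Adding the missing samples changes the average gradient by at most $2BK\Gamma/N_t$. Among $z_1,\dots,z_{N_t}$, each class count is within one of $N_t/K$. The expectation of their average gradient is therefore within $BK/N_t$ of $\nabla L(w)$. This bounds $\rho_t$. Finally, $\sum_{t\ge1}N_t^{-2}\le1/(bN_0)$ and $N_0\ge K\Gamma$. ∎

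Let $\mathbb B_t$ be the closed ball of radius $\eta Bt$ around $w_1$. It contains $w_t$ and $w_{t+1}$. Define
$$R_t(w,w')=H_t(w')-H_t(w)-\langle\nabla H_t(w),w'-w\rangle .$$

**Lemma 3** (Uniform bounds). *Under Assumptions 2 and 3, let $\eta\le1/\beta$ and $\epsilon_t=c_0\sqrt{d\log(2\kappa N_t)/N_t}$, where $c_0$ is a large absolute constant. With probability at least $1-N_t^{-2}$, all $w,w'\in\mathbb B_t$ satisfy*
$$\|\nabla H_t(w)\|\le B\epsilon_t,\qquad|R_t(w,w')|\le\Lambda\epsilon_t\|w-w'\|^2+\eta B^2/N_t^2 .$$

*Proof.* Drop the subscript $t$. The function $H$ is $2B$-Lipschitz and $\nabla H$ is $2\Lambda$-Lipschitz, so both claims are immediate if $\epsilon\ge2$.

Otherwise, take an $h$-net of $\mathbb B$ with $h=\eta B/(20\kappa N^3)$ and at most $(41\kappa N^4)^d$ points. Fix net points $v,v'$. By Hoeffding's inequality:

- a given coordinate of $\nabla H(v)$ exceeds $G\epsilon/2$ in absolute value with probability at most $2e^{-N\epsilon^2/8}$;
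- $|R(v,v')|$ exceeds $\frac12\Lambda\epsilon\|v-v'\|^2$ with probability at most $2e^{-N\epsilon^2/2}$, since each sample's Taylor remainder is at most $\frac12\Lambda\|v-v'\|^2$ in absolute value.

For large $c_0$, a union bound excludes all these events with probability at least $1-N^{-2}$.

Now let $v,v'$ be net points within $h$ of $w,w'$, and recall that $\eta\Lambda\le\kappa$. Then $\|\nabla H(w)\|\le B\epsilon/2+2\Lambda h\le B\epsilon$. Also,
$$|R(w,w')-R(v,v')|\le8Bh+2\Lambda h\cdot2\eta Bt\le12\kappa BNh=0.6\,\eta B^2/N^2 .$$
The second claim follows from $\|v-v'\|^2\le2\|w-w'\|^2+8h^2$ and $8\Lambda h^2\le0.02\,\eta B^2/N^2$. ∎

For the values of $H_t$, there is a bound with no logarithm.

**Lemma 4** (Offset bound). *Under Assumption 2, for every $\mu>0$,*
$$\mathbb E\sup_{w\in\mathbb R^d}\big(|H_t(w)|-\mu\|w-w_1\|^2\big)\lesssim\frac{dB^2}{\mu N_t}.$$

*Proof.* We use the tail form of Dudley's inequality [18, Theorem 8.1.6], specialized to a ball of radius $r$ in $\mathbb R^d$. If a process satisfies $\|X_w-X_{w'}\|_{\psi_2}\le\sigma\|w-w'\|$ on the ball, then its oscillation there is $\lesssim\sigma r(\sqrt d+u)$ with probability at least $1-2e^{-u^2}$.

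By Hoeffding's inequality, this applies to $H_t$ with $\sigma\lesssim B/\sqrt{N_t}$. Let
$$r_j=2^j\frac{B}{\mu}\sqrt{\frac d{N_t}},\qquad Y_j=\sup_{\|w-w_1\|\le r_j}|H_t(w)|.$$
Since $H_t(w_1)=0$, integrating the tail gives $\mathbb EY_j^3\lesssim(\mu r_0r_j)^3$. The supremum in the lemma is at most $Y_0+\sum_{j\ge1}(Y_j-\mu r_{j-1}^2)_+$. Because $(Y-a)_+\le Y^3/a^2$, its expectation is $\lesssim\mu r_0^2\sum_{j\ge0}2^{-j}$. ∎

### A.3 Convergence Analysis of ADAMAB

**Proof of Theorem 1.** Put $s_t=w_{t+1}-w_t=-\eta g_t$ and $Q=\sum_{t\le T}\|s_t\|^2$. Substitute $\nabla L(w_t)=g_t-\nabla H_t(w_t)-\rho_t(w_t)$ into the inequality in (5), and sum over $t\le T$. This gives
$$\frac Q{2\eta}\le L(w_1)-\underbrace{\sum_t\langle\rho_t(w_t),s_t\rangle}_{\mathrm I}-\underbrace{\sum_t\big(H_t(w_{t+1})-H_t(w_t)\big)}_{\mathrm{II}}+\underbrace{\sum_tR_t(w_t,w_{t+1})}_{\mathrm{III}}. \tag{8}$$
The constants in $\mathcal O(\cdot)$ below are absolute.

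*Term I.* By Young's inequality and Lemma 2,
$$|\mathrm I|\le \frac{Q}{16\eta}+\frac{36\eta B^2K\Gamma}{b}.$$

*Term II.* Since $H_1(w_1)=0$, summation by parts gives
$$\mathrm{II}=H_T(w_{T+1})+\sum_{t<T}(H_t-H_{t+1})(w_{t+1}),$$
where
$$H_t-H_{t+1}=\frac b{N_{t+1}}H_t-\frac1{N_{t+1}}\sum_{N_t<i\le N_{t+1}}e_i .$$
For $i>N_t$, Lemma 2 shows that $e_i$ is independent of $w_{t+1}$, so $\mathbb Ee_i(w_{t+1})=0$. As $b/N_{t+1}\le1/t$,
$$|\mathbb E\,\mathrm{II}|\le\mathbb E|H_T(w_{T+1})|+\sum_{t<T}\frac1t\,\mathbb E|H_t(w_{t+1})| .$$
Lemma 4 with $\mu=1/(80\eta t)$, together with $N_t\ge bt$, yields
$$\mathbb E|H_t(w_{t+1})|\le\frac{\mathbb E\|w_{t+1}-w_1\|^2}{80\eta t}+\mathcal O\!\left(\frac{\eta dB^2}b\right).$$
Cauchy–Schwarz gives $\|w_{T+1}-w_1\|^2\le TQ$. Hardy's inequality [8] states that $\sum_t(t^{-1}\sum_{j\le t}a_j)^2\le4\sum_ta_t^2$ for nonnegative $a_t$. It gives $\sum_{t\le T}\|w_{t+1}-w_1\|^2/t^2\le4Q$. Therefore
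$$|\mathbb E\,\mathrm{II}|\le\frac{\mathbb EQ}{16\eta}+\mathcal O\!\left(\frac{\eta dB^2\log(2T)}b\right).$$

*Term III.* Abbreviate $R_t=R_t(w_t,w_{t+1})$. Call round $t$ *early* if $\kappa\epsilon_t>1/16$. On the event of Lemma 3, a round that is not early satisfies
$$|R_t|\le\frac{\|s_t\|^2}{16\eta}+\frac{\eta B^2}{N_t^2}.$$
In an early round, the gradient bound of that lemma gives instead
$$|R_t|\le2B\epsilon_t\|s_t\|\le\frac{\|s_t\|^2}{16\eta}+16\eta B^2\epsilon_t^2 .$$
Off the event, which happens with probability at most $N_t^{-2}$, we have $|R_t|\le4\eta B^2$.

In an early round, $N_t\lesssim\kappa^2d\log(2\kappa N_t)\le\kappa^2d\sqrt{2\kappa N_t}$, so $t\le N_t\lesssim\kappa^5d^2$. Hence the sum of $\epsilon_t^2$ over early rounds is $\lesssim d\log^2(2\kappa d)/b$. Since $\sum_tN_t^{-2}\le1/b$,
$$\mathbb E\,\mathrm{III}\le\frac{\mathbb EQ}{16\eta}+\mathcal O\!\left(\frac{\eta dB^2\log^2(2\kappa d)}b\right).$$

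*Combining the terms.* Take expectations in (8) and move the three multiples of $\mathbb EQ$ to the left. We obtain
$$\sum_{t\le T}\mathbb E\|g_t\|^2\lesssim\frac{L(w_1)}\eta+\frac{B^2}b\Big(d\log(2T)+d\log^2(2\kappa d)+K\Gamma\Big). \tag{9}$$
For $T/2\le t\le T$, Lemma 3 gives
$$\mathbb E\|\nabla H_t(w_t)\|^2\le B^2\epsilon_t^2+\frac{4B^2}{N_t^2}\lesssim\frac{dB^2\log(2\kappa N_T)}{bT}.$$
Average the inequality
$$\|\nabla L(w_t)\|^2\le3\big(\|g_t\|^2+\|\nabla H_t(w_t)\|^2+\|\rho_t(w_t)\|^2\big)$$
over these rounds, of which there are at least $T/2$. Applying (9) and Lemma 2 completes the proof. ∎

### A.4 Convergence Analysis of Rounded ADAMAB

**Proof of Theorem 2.** Since $\|w_t-w_1\|_\infty\le\eta G(t-1)$, the point $\tilde w_t$ lies in a deterministic set of at most $(3N_t^2)^d$ points. At each of them, every coordinate of $\nabla H_t$ is sub-Gaussian with variance proxy $G^2/N_t$. The maximum of the squares of $M$ such variables has expectation $\lesssim G^2\log(2M)/N_t$. Thus
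$$\mathbb E\|\nabla H_t(\tilde w_t)\|^2\lesssim \frac{d^2G^2\log N_t}{N_t}.$$
Assumption 1 gives $\|\nabla L(\tilde w_t)-\nabla L(w_t)\|\le\beta\eta B/(2n_t)\le B/n_t$. Applying Lemma 2 at $\tilde w_t$, we get
$$\mathbb E\delta_t^2\lesssim\frac{B^2(d\log N_T+K\Gamma)}{bt}.$$
Insert this into (6). For $\eta_t=\eta t/T$, use $\sum_t\eta_t\ge\eta T/2$ and $\sum_t\eta_t/t=\eta$. For $\eta_t=\eta$, use $\sum_t1/t\le1+\log T$. ∎

## Appendix B. Lower Bound Constructions

Auxiliary notation is local to each subsection. In B.1 and B.2, all classes share one feature distribution and the loss ignores the label. The features are then i.i.d. under every selection rule.

Fix a smooth function $\varphi$ supported in $[-1/4,1/4]$, with $|\varphi'|\le1$ and $\varphi'=1$ on $[-1/16,1/16]$. Put $A=\max\{1,\|\varphi''\|_\infty\}$.

In B.2 and B.3, the losses depend only on $\xi=d^{-1/2}\sum_jw^{(j)}$. For such losses, Assumption 2 means $|\partial_\xi l|\le B$, and (3) is scalar gradient descent in $\xi$.

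### B.1 Proof of Theorem 3

The construction has two groups of coordinates. Each coordinate in the first group is held back by sampling noise, and so spends almost all rounds at points where that noise is unusually large. The sum of these biases then holds back the second group on a much steeper slope.

**Construction.** Let $k=\max\{1,\lfloor d/2\rfloor\}$. For $d\ge2$, use coordinates $u_1,\dots,u_k,\tilde u_1,\dots,\tilde u_k$, and put $y=k^{-1/2}\sum_i\tilde u_i$. Any remaining coordinate is unused. For $d=1$, omit all terms involving $y$. Start at $w_1=0$. Set
$$\lambda(n)=\sqrt{\frac{\log n}{n}},\qquad M=2000,\qquad r=\frac{10^{-3}}{A\sqrt k}.$$
Choose smooth nonincreasing functions $v,q:\mathbb R\to(0,1]$ with bounded derivatives such that, for large arguments,
$$v(u)=\tfrac14\lambda(u^4),\qquad q(y)=\tfrac1{20}\sqrt k\,\lambda(y^3).$$
The functions $V(u)=\int_u^\infty v$ and $U(y)=\int_y^\infty q$ are finite, positive and convex. Choose a smooth odd function $\psi$ with $\psi(z)=z$ on $[-M,M]$, $|\psi|\le2M$, $0\le\psi'\le1$ and bounded $\psi''$.

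A sample $x=(x_{i,m})_{i\le k,\,m\in\mathbb Z}$ consists of independent uniform signs. Define
$$f_i(x;u_i)=\sum_mx_{i,m}\varphi(u_i-m),\qquad Z(x;u)=k^{-1/2}\sum_if_i'(x;u_i),$$
$$l(x;w)=\sum_i\big[V(u_i)+f_i(x;u_i)\big]+\sqrt k\,\big[U(y)+r\sin(y/r)\,\psi(Z(x;u))\big]+k+2M\sqrt k .$$
This loss is nonnegative. Its random terms are odd in $x$, so
$$L=\sum_iV(u_i)+\sqrt k\,U(y)+\text{const}.$$
The gradient entries of $l$ are bounded by $G_0=2M+1$, and its Hessian is uniformly bounded.

The instance in the theorem is $(GR/G_0)\,l(x;w/R)$ for a large $R$. It satisfies Assumptions 1–3 with $\Lambda=\beta$. Its gradients are $G/G_0$ times those of $l$, and $w_t/R$ follows gradient descent on $l$ with step size $\theta=\eta G/(G_0R)$. It therefore suffices to prove a lower bound of order $k^2\log n_t/n_t$ for $l$. By increasing $R$, we may assume that every step of each $u_i$ and of $y$ has length at most $\min\{1/(400A),r/4\}$.

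Write $P_n$ for the average over the first $n$ samples, and let $\Psi_t=P_{n_t}\psi(Z(\cdot\,;u_t))$. The updates are
$$u_{i,t+1}-u_{i,t}=\theta\Big[v(u_{i,t})-P_{n_t}f_i'(u_{i,t})-r\sin(y_t/r)\,P_{n_t}\big(\psi'(Z)f_i''\big)(u_t)\Big], \tag{10}$$
$$y_{t+1}-y_t=\theta\sqrt k\,\big[q(y_t)-\cos(y_t/r)\Psi_t\big]. \tag{11}$$

Let $\tau=10^{-6}$ and $\nu_j=\lceil(1+\tau)^j\rceil$. *Epoch $j$* consists of the rounds with $\nu_j\le n_t<\nu_{j+1}$. Within it, write $\nu=\nu_j$ and $\lambda=\lambda(\nu)$. For large $j$, we have $n_t\le(1+2\tau)\nu$, and the step bound gives $|u_{i,t}|\le\nu/100$.

**Lemma 5.** *Almost surely, the following hold for all large $j$, simultaneously for $i\le k$, $|m|\le\nu$, $u\in[-\nu,\nu]^k$ and $\nu\le n\le(1+2\tau)\nu$:*

(a) $|P_\nu x_{i,m}|\le4\lambda$ *and* $|P_nx_{i,m}-P_\nu x_{i,m}|\le0.01\lambda$;

(b) $r\,|P_n(\psi'(Z)f_i'')(u)|\le0.01\lambda$;

(c) $|P_n(\psi(Z)-Z)(u)|\le0.01\sqrt k\lambda$;

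(d) *every interval of length $\nu^{1/5}$ in $[-\nu,\nu]$ contains an integer $m'$ with $P_\nu x_{i,m'}\ge\lambda/2$.*

*Proof.* The difference in (a) is a sum of independent signs whose squared coefficients sum to $1/\nu-1/n\le2\tau/\nu$. By Hoeffding's inequality, the two inequalities in (a) fail with probabilities at most $2\nu^{-8}$ and $2\nu^{-25}$.

The functions in (b) and (c) are Lipschitz in $u$, uniformly in $\nu$. Since $1/\nu=o(\lambda)$, it suffices to prove these bounds with $0.005$ in place of $0.01$ on a grid of mesh $1/\nu$. The grid has at most $\nu^{3k}$ points. In both cases the summands are odd in $x$, hence centered.

The summands in (b) are bounded by $rA$, so Hoeffding's inequality gives failure probability at most $2\nu^{-12k}$ per point. Those in (c) are bounded by $\sqrt k$ and have variance at most
$$\mathbb E[Z^2\mathbf 1_{|Z|>M}]\le\mathbb EZ^4/M^2\le3/M^2.$$
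For large $\nu$, Bernstein's inequality gives failure probability at most $2\exp(-0.005^2kM^2\log\nu/7)\le2\nu^{-14k}$ per point.

For (d), Stirling's formula gives $\Pr(P_\nu x_{i,m}\ge\lambda/2)=\nu^{-1/8+o(1)}$. These events are independent over $m$. A block of $\lfloor\nu^{1/5}\rfloor$ consecutive integers therefore contains no success with probability at most $\exp(-\nu^{3/40-o(1)})$.

After union bounds, all failure probabilities are summable over $j$. The Borel–Cantelli lemma finishes the proof. ∎

Fix an outcome on which Lemma 5 holds, and consider large $j$. Constants in $\mathcal O(\cdot)$ may now depend on the instance and the outcome. Put $a_i=P_\nu f_i'$. By (10), (a) and (b),
$$\big|u_{i,t+1}-u_{i,t}-\theta\,[v(u_{i,t})-a_i(u_{i,t})]\big|\le0.02\,\theta\lambda. \tag{12}$$

**Step 1: each $u_i$ advances slowly.** On $[-3/4,-1/4]$, both $f_i'$ and $f_i''$ vanish, so the step (10) is positive. Hence $u_{i,t}\ge-1/2$ always.

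Let $u^\circ$ be the value of $u_i$ at the start of the epoch. By (d), there is an integer $m$ with $P_\nu x_{i,m}\ge\lambda/2$ and
$$1\le m-\max\{u^\circ,\nu^{1/4}\}\le1+\nu^{1/5}.$$
On $[m-1/16,m]$ we have $v\le\lambda/4$ and $a_i\ge\lambda/2$, so the step is negative by (12). Steps are shorter than $1/16$, so $u_i$ cannot pass $m$ in this epoch.

Since $\sum_{j'\le j}(1+\nu_{j'}^{1/5})=\mathcal O(\nu^{1/5})$, induction over epochs gives
$$u_{i,t}\le(1+o(1))\nu^{1/4},\qquad\text{and hence}\qquad v(u_{i,t})\ge0.2\lambda. \tag{13}$$
For $d=1$, this is already the required almost sure bound.

**Step 2: the bias is large in almost all rounds.** Call round $t$ *bad for $i$* if $a_i(u_{i,t})\le0.14\lambda$. Let $\mathcal A=\{u:a_i(u)\le0.15\lambda\}$, and consider the signed integral
$$J_t=\int_{u_{i,t}}^{u_{i,t+1}}\mathbf 1_{\mathcal A}.$$
By (a), $a_i$ is $4A\lambda$-Lipschitz on $[-\nu,\nu]$, so it varies by at most $0.01\lambda$ along a step.

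If a step meets $\mathcal A$, then $a_i(u_{i,t})\le0.16\lambda$, and the step is positive by (12) and (13). Thus $J_t\ge0$ in every round. In a bad round, the entire step lies in $\mathcal A$ and $J_t\ge0.04\,\theta\lambda$.

The sum of the $J_t$ over the epoch telescopes, and is at most $2\nu^{1/4}$ by Step 1. Consequently, the number of rounds in the epoch that are bad for some $i$ is at most
$$\frac{50k\,\nu^{1/4}}{\theta\lambda}. \tag{14}$$
Call the other rounds *good*. By (a) and (c), good rounds have $\Psi_t\ge0.12\sqrt k\lambda$, and all rounds have $|\Psi_t|\le5\sqrt k\lambda$.

**Step 3: $y$ advances slowly.** Let
$$\mathcal A'=\{y\ge\nu^{1/3}+1:\cos(y/r)\ge3/4\}.$$
If a step of $y$ meets $\mathcal A'$, then $q(y_t)\le0.05\sqrt k\lambda$ and $\cos(y_t/r)\ge1/2$. By (11), such a step is negative in a good round and is at most $6\theta k\lambda$ in a bad round.

Let $y^\circ$ be the value of $y$ at the start of the epoch. By (14), throughout the epoch and at its end,
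$$\int_{y^\circ}^{y_t}\mathbf 1_{\mathcal A'}\le300k^2\nu^{1/4}.$$
Beyond $\nu^{1/3}+1$, the set $\mathcal A'$ occupies a fixed fraction of each period. Hence
$$y_t\le\max\{y^\circ,\nu^{1/3}\}+\mathcal O(\nu^{1/4}).$$
Induction over epochs gives $y_t\le(1+o(1))\nu^{1/3}$. Therefore
$$\|\nabla L(w_t)\|^2\ge k\,q(y_t)^2\ge(1-o(1))\frac{k^2\lambda^2}{400}\ge(1-o(1))\frac{k^2\log n_t}{400\,n_t}.$$
Since $k\ge d/3$, rescaling proves the almost sure claim.

Finally, $\nabla L$ never vanishes, and $\log n/n$ eventually decreases to zero. The same asymptotic bound thus holds almost surely for $\min_{t\le T}\|\nabla L(w_t)\|^2$. Fatou's lemma, the inequality $\mathbb E\min\le\min\mathbb E$, and $n_T\sim bT$ give the claim in expectation. ∎

### B.2 Proof of Theorem 4

Let $\gamma=B/4$ and $\xi_1=0$. Take
$$L'(\xi)=\min\Big\{\gamma,\ \big(\gamma+\beta(\xi+2\eta\gamma)\big)_+\Big\},\qquad \min L=\gamma^2/\beta.$$
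Then $L$ is $\beta$-smooth, $L'=\gamma$ on $[-2\eta\gamma,\infty)$, and $L(0)\le3.5\gamma^2/\beta\le B^2/\beta$.

Features are uniform on $[M]=\{1,\dots,M\}$, where $M=n_T^2$. For $S\subseteq[M]$, let $\sigma(S)=\sum_{x\in S}2^x$. For a small $\varepsilon>0$, we prescribe the sample derivatives at finitely many nodes.

At the node $0$, prescribe
$$l'(x;0)=a+\varepsilon n_12^x,\qquad a=\gamma-\varepsilon n_1\sigma([M])/M .$$
For $2\le t\le T$ and each $S$ of size $n_{t-1}$, introduce the node $\xi_S=-\eta a-\eta\varepsilon\sigma(S)$, and prescribe
$$l'(x;\xi_S)=\begin{cases}-a_S\,b/n_{t-1},&x\in S,\\ a_S+\varepsilon n_t2^x,&x\notin S,\end{cases}\qquad a_S=\frac{M\gamma-\varepsilon n_t\sigma([M]\setminus S)}{M-n_t}.$$
At every node, the prescribed values average to $\gamma$ over $x$. For small $\varepsilon$, the nodes are distinct and lie in $[-2\eta\gamma,0]$. Since $M\ge2n_t$ and $b\le n_{t-1}$, the prescribed values lie in $[-2\gamma,3\gamma]$.

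Denote the value prescribed at node $\zeta$ by $p(x,\zeta)$, and set
$$l(x;\xi)=L(\xi)+\sum_\zeta\big(p(x,\zeta)-\gamma\big)\,h\,\varphi\big((\xi-\zeta)/h\big).$$
For small $h$, the bumps have disjoint supports and $l\ge0$. This loss has the prescribed derivatives, has mean $L$, and satisfies $|l'|\le4\gamma=B$.

With probability at least $1-n_T^2/(2M)=1/2$, the first $n_T$ features are distinct. On this event, $g_1=a+\varepsilon\sigma(\mathbb D_1)$, so $\xi_2=\xi_{\mathbb D_1}$. If $\xi_t=\xi_{\mathbb D_{t-1}}$ with $t<T$, the terms involving $a_S$ cancel in the average. Then $g_t=\varepsilon\sigma(\mathbb D_t\setminus\mathbb D_{t-1})$, and so $\xi_{t+1}=\xi_{\mathbb D_t}$. All of the first $T$ iterates are therefore nodes, where $L'=\gamma$. ∎

### B.3 Proof of Theorem 5

Split the classes into groups $I_1,I_2,I_3$ with $|I_1|=|I_2|=\lfloor K/3\rfloor$, and let $p=|I_1|/K\le1/3$. Put $\gamma=B/2$ and $\xi_*=\eta\gamma/16$.

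Define $\chi_C(\xi)$ on the groups $(I_1,I_2,I_3)$ to be
$$(-\tfrac14,\,1,\,0)\ \text{ for }\xi\ge\xi_*,\qquad(-1,\,\tfrac14,\,0)\ \text{ for }\xi\le-\xi_*,$$
with linear interpolation in between. Let $\bar\chi=K^{-1}\sum_C\chi_C$. Class $C$ is a point mass whose loss has derivative
$$L_C'=L'+\gamma(\chi_C-\bar\chi),\qquad L'(\xi)=\max\{-\gamma,\min\{\gamma,\beta\xi\}\}.$$
These derivatives are bounded by $B$ and are $7\beta$-Lipschitz. They are positive for large $\xi$ and negative for large $-\xi$, so the losses can be chosen nonnegative.

Initially, give each class in $I_3$ one sample. Give all other classes a common count large enough that $n_0\ge1000Kb$. Start at $\xi_1=\xi_*$. Let $\pi_{j,t}$ be the fraction of $\mathbb D_t$ in group $I_j$. We prove by induction that
$$\pi_{1,t-1},\pi_{2,t-1}\in[0.45,0.55],\qquad\xi_*\le(-1)^{t-1}\xi_t\le\eta\gamma. \tag{15}$$
This holds at $t=1$. Suppose it holds through round $t$. We treat odd $t$; even rounds are symmetric, with the signs reversed and $I_1,I_2$ exchanged.

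For any class proportions $(\omega_C)$ whose group totals satisfy $\pi_1,\pi_2\in[0.45,0.55]$,
$$\sum_C\omega_C(\chi_C-\bar\chi)(\xi_t)=\pi_2-\frac{\pi_1}4-\frac{3p}4\in\Big[\frac1{16},1\Big]. \tag{16}$$
Thus the quantity $S$ in (7), viewed as a scalar, is at least $n_{t-1}\gamma/16$. For $C\in I_1$ and $C'\notin I_1$, we have $a_{C'}-a_C\ge\gamma/4$. Using $|a_j-\bar a|\le\gamma$ and $n_{t-1}\ge33b$,
$$\hat\delta_t^2(C')-\hat\delta_t^2(C)=\frac{b(a_{C'}-a_C)\big(2S+b(a_C+a_{C'}-2\bar a)\big)}{n_t^2}\ge\frac{b\gamma^2}{64\,n_t}.$$
The class $C'$ can be selected only if its exploration bonus is at least this large. That requires
$$n_{C',t-1}\le\Big(\frac{64\alpha}{b\gamma^2}\Big)^2n_t\le\frac{n_t}{1000K}.$$

Hence the selections alternate between $I_1$ and $I_2$, apart from exceptional rounds that select a class with such a small count. Considering each class's last exceptional selection, we see that exceptional rounds have added at most $n_t/1000+Kb$ samples through round $t$. Therefore, for $j=1,2$,
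$$\big|\pi_{j,t}-\tfrac12\big|\le\frac1{1000}+\frac{2Kb}{n_t}\le0.003.$$

Finally, $\eta L'(\xi_t)=\xi_t$. So $\xi_{t+1}$ equals $-\eta\gamma$ times the expression in (16), evaluated at the new proportions. It lies in $[-\eta\gamma,-\xi_*]$, which proves (15) at $t+1$.

Consequently $\|\nabla L(w_t)\|=\beta|\xi_t|\ge\gamma/16=B/32$ for every $t$. ∎
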